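# The efficiency bound of iteratively reweighted penalized estimation for conditional heteroscedastic time series with many Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- We find the smallest asymptotic loss that $k$ rounds of reweighted penalized least squares can achieve when the number of exogenous covariates is proportional to the sample size. The first round is unweighted, and later weights are functions of past residuals. The model is an autoregression of fixed order with serially independent Gaussian covariates, whose coefficients form i.i.d. groups. The errors are stationary ergodic martingale differences with finite variance and volatility bounded below. The optimal loss obeys a scalar recursion, driven by the best prediction of the conditional variance from past errors observed in Gaussian noise. For Gaussian GARCH(1,1) errors, no number of rounds matches the loss attainable with known volatility. If these errors have variance one and persistence $1-\omega$, then, under a condition on the coefficient law and the dimension ratio, the optimal loss after $k\ge2$ rounds is asymptotic to an explicit multiple of $\omega\log_{k-1}(1/\omega)$ as $\omega\to0$. Thus each further round gains exactly one iteration of the logarithm.

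**Key-Words:**

- *Adaptive elastic net; AR-GARCH models; efficiency bound; iteratively reweighted algorithm; proportional asymptotics.*

**AMS Subject Classification:**

- 62J07, 62M10.

## 1. INTRODUCTION

Iterated reweighting is a standard way to fit a heteroscedastic regression. One estimates the mean, estimates the variances from the residuals, refits with inverse variance weights, and repeats. In fixed dimension the number of cycles typically matters only at second order, see [4]. Weighted Lasso estimators were studied in [16]. For conditional heteroscedastic time series, Ziel [18] introduced an iteratively reweighted adaptive Lasso, and Liao and Wang [10] extended it to the adaptive elastic net. Both papers conclude that, under their conditions, the second iterate behaves as if the volatility were known. Their arguments rest on uniformly consistent volatility estimates.

When the number of relevant covariates is comparable to the sample size, the residuals contain an estimation error of the same order as the noise. This error enters the weights, and through them the next fit. How much can reweighting then achieve, which weights should be used, and how many rounds are needed?

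In this paper we answer these questions for serially independent Gaussian covariates with i.i.d. groups of coefficients. We show that the infimum of the limiting loss over $k$-round algorithms is $Q_k=\Phi(Q_{k-1})$, for an explicit map $\Phi$. The optimal weights are obtained by filtering the volatility from noisy errors. For nearly integrated Gaussian GARCH(1,1) errors we solve the recursion asymptotically, under a condition on the coefficient law and the dimension ratio. In that limit, stopping after any fixed number of rounds loses an unbounded factor. Like Aitken's theorem, the bound concerns a class of weighted least squares procedures. It does not cover arbitrary estimators, such as full likelihood methods.

Exact asymptotics for the Lasso with Gaussian design go back to [2]. The case $k=1$ of our bound is the optimal error of first order methods found in [6] and [13], and our lower bound uses their reduction to a Gaussian channel. A general state evolution for successive smooth, strongly convex problems on the same data is given in [5], where an infinite-dimensional representation is also announced. Time series designs with Gaussian noise are treated in [15], and [1] obtains nearly optimal rates for iterated reweighting when the variance is a function of the covariates. The contribution of the present paper is the exact optimum over predictable residual-based weights for $k\ge2$, and its solution for GARCH errors. To our knowledge, neither was known even for ridge regression.

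Section 2 describes the algorithms and states the efficiency bound. Section 3 treats GARCH errors. All proofs are in the Appendix.

Limits are taken as $n\to\infty$ unless stated otherwise, and $\xrightarrow{\mathcal P}$ means convergence in (outer) probability. We write $|\cdot|$ for the Euclidean or Frobenius norm, $C$ for constants that may change from line to line, and $\operatorname{prox}_\rho(x)=\arg\min_b\{\rho(b)+|b-x|^2/2\}$. The $j$-fold iterated logarithm is $\log_j$, and $\log^*x=\min\{j:\log_jx\le1\}$.

## 2. THE ITERATIVELY REWEIGHTED ALGORITHMS AND THEIR EFFICIENCY BOUND

We observe $(Y_t,L_t,X_t)$, $1\le t\le n$, from the model

$$Y_t=L_t'\phi^0+X_t'\beta^0+\varepsilon_t,\qquad L_t=(Y_{t-1},\dots,Y_{t-m})',\qquad t\in\mathbb Z. \tag{2.1}$$

The order $m\ge0$ is fixed. The vector $\beta^0\in\mathbb R^p$ is divided into groups $\beta_j^0\in\mathbb R^G$ of fixed size $G\ge1$. Let $\mathbf X$ and $\mathbf L$ be the matrices with rows $X_t'$ and $L_t'$.

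A *fit* is a solution of

$$(\hat\phi,\hat\beta)=\arg\min_{\phi,\beta}\ \frac12\sum_{t=1}^nw_t(Y_t-L_t'\phi-X_t'\beta)^2+\sum_{j=1}^{p/G}\rho(\beta_j;\tilde\beta_j,\psi). \tag{2.2}$$

Here $\tilde\beta_j$ lists the estimates of group $j$ from all earlier fits. The vector $\psi$ ranges over a compact Euclidean set $\Psi$ and collects all tuning and volatility parameters. If there is no unique minimizer, the fit is set to zero.

**A $k$-round algorithm:**

1. In round 1, perform finitely many fits, each with weights $w_t=W(\psi)$ that do not depend on $t$.

2. Let $r_t$ be the vector of time-$t$ residuals of all fits in the completed rounds, with $r_t=0$ for $t\le0$. Put $\tilde r_t=(r_{t-1},r_{t-2},\dots)$.

3. In the next round, perform finitely many fits, each with weights $w_t=W(\tilde r_t,\psi)$.

4. Repeat steps 2 and 3 until $k$ rounds are complete. Return the last fit.

The functions $W$ and $\rho$ may change from fit to fit. Neither they nor the number of fits depend on $n$.

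**Assumption (A):**

(A1) $\{\varepsilon_t\}$ is strictly stationary and ergodic, $E\varepsilon_t^2<\infty$, $E(\varepsilon_t\mid\varepsilon_s,s<t)=0$, and $\sigma_t^2:=E(\varepsilon_t^2\mid\varepsilon_s,s<t)\ge\sigma_{min}^2>0$. The polynomial $1-\sum_i\phi_i^0z^i$ has no zero with $|z|\le1$, and $Y_t$ is the causal solution of (2.1).

(A2) The $X_t$ are i.i.d. $N(0,I_p/n)$, and $p/n\to\delta\in(0,\infty)$.

(A3) The groups $\beta_j^0$ are i.i.d. copies of a non-constant random vector $B$ with $E|B|^2<\infty$. The sequences $\{X_t\}$, $\{\varepsilon_t\}$ and $\{\beta_j^0\}$ are independent.

(A4) Each $W$ is positive, bounded and jointly continuous, where $\tilde r_t$ carries the norm $(\sum_{i\ge1}i^{-2}|r_{t-i}|^2)^{1/2}$.

(A5) Each $\rho(\cdot;\tilde\beta,\psi)-\gamma_0|\cdot|^2/2$ is proper, lower semicontinuous and convex, for a constant $\gamma_0\ge0$ which is positive if $\delta\ge1$. For each $\kappa>0$, $\operatorname{prox}_{\kappa\rho(\cdot;\tilde\beta,\psi)}(x)$ is continuous in $(x,\tilde\beta,\psi)$ and bounded in norm by $C(1+|x|+|\tilde\beta|)$.

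Assumption (A1) covers all GARCH processes with finite variance. Under (A2), the loss

$$\mathcal L_n(\hat\beta)=n^{-1}|\hat\beta-\beta^0|^2$$

is the out-of-sample mean squared error of $X_t'\hat\beta$. The scaling keeps the variance of $X_t'\beta^0$ of order one. Sparsity corresponds to an atom of $B$ at zero.

Covariates with a common nonsingular covariance matrix within each group are also covered, since whitening the groups only changes $B$ and $\rho$. This includes the strongly correlated groups that motivate the elastic net.

Assumption (A4) holds for the usual ARCH and GARCH weights. If $\delta<1$, then (A5) holds for least squares, for the Lasso, and for the adaptive elastic net penalty of [10] with fixed exponents and penalty levels in a compact subset of $(0,\infty)$. Hence, in the present scaling, the $k$-th iterate of [10] is the output of a $k$-round algorithm, with the initial estimators computed in round 1.

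Write $\bar E=G^{-1}E$, and let $\zeta\sim N(0,I_G)$ be independent of $B$. The first theorem describes the limit of any given algorithm.

**Theorem 2.1.** *Under Assumption (A), the following statements hold for every fit.*

*(1) (limiting loss) There is a non-random continuous function $R$ on $\Psi$ such that*

$$\sup_{\psi\in\Psi}\big\{|\mathcal L_n(\hat\beta(\psi))-R(\psi)|+|\hat\phi(\psi)-\phi^0|\big\}\xrightarrow{\mathcal P}0.$$

*(2) (explicit form and asymptotic normality) Fix $\psi$, and suppose that no penalty depends on earlier estimates. Let $w_t$ be the value of $W$ at the limiting residual processes of the earlier rounds, defined recursively below. Put $u=w_0/(1+bw_0)$, $\theta=Eu$ and $\Pi=\operatorname{prox}_{\rho/\theta}$. The equations*

$$b\theta=\delta\bar E\operatorname{div}\Pi(B+\tau\zeta),\quad R=\delta\bar E|\Pi(B+\tau\zeta)-B|^2,\quad\theta^2\tau^2=E\{u^2(\sigma_0^2+R)\} \tag{2.3}$$

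*have a unique solution with $b\ge0$ and $\tau>0$, and $R$ is the limiting loss. If $\hat s$ is the vector of weighted residuals, the empirical distribution of the groups of $\hat\beta+\theta^{-1}\mathbf X'\hat s-\beta^0$ converges weakly in probability to $N(0,\tau^2I_G)$.*

*The limiting residual process of the fit is $(\varepsilon_t-\xi_t)/(1+bw_t)$. Collected over the fits, the $\xi_t$ form i.i.d. centred Gaussian vectors independent of $\{\varepsilon_t\}$. For two fits, labelled 1 and 2, their covariance $R_{12}$ is uniquely determined by*

$$R_{12}=\delta\bar E\{(\Pi_1(B+\tau_1\zeta_1)-B)'(\Pi_2(B+\tau_2\zeta_2)-B)\},\quad\theta_1\theta_2\tau_1\tau_2c=E\{u_1u_2(\sigma_0^2+R_{12})\},$$

*where $\zeta_1,\zeta_2$ are jointly Gaussian copies of $\zeta$, independent of $B$, with cross-covariance $cI_G$, $|c|\le1$.*

By the uniformity in (1), $\psi$ may be chosen from the data in any way, for example by quasi-likelihood and the $C_p$ criterion.

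We now define the bound. Let $N_t$ be i.i.d. standard normal and independent of the errors. For $\lambda,q,Q\ge0$ put

$$M(\lambda)=\bar E\big|B-E(B\mid\sqrt\lambda B+\zeta)\big|^2,$$

$$v(q)=E(\sigma_0^2\mid\varepsilon_t+\sqrt qN_t,\ t<0),\qquad J(Q,q)=E\frac1{Q+v(q)},$$

and set $v(\infty)=E\sigma_0^2$. Thus $v(q)$ is the volatility filter for errors observed with noise, a problem considered for ARCH models in [9]. Define

$$\Phi(q)=\max\{Q\ge0:Q=\delta M(J(Q,q))\},\qquad Q_0=\infty,\quad Q_k=\Phi(Q_{k-1}). \tag{2.4}$$

By Lemma A.1, the sequence $Q_k$ is non-increasing, with a limit $Q_\infty\ge\Phi(0)>0$.

**Theorem 2.2.** *Under Assumption (A), it holds for every $k\ge1$ that*

*(1) (lower bound) every $k$-round algorithm has $R(\psi)\ge Q_k$ for all $\psi\in\Psi$;*

*(2) (sharpness) for every $\eta>0$ there is a $k$-round algorithm with $R<Q_k+\eta$;*

*(3) (known volatility) if $W$ may also depend continuously on the true $\sigma_t$ in every round, then the infimum of $R$ is $\Phi(0)$.*

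The algorithms in (2) use ridge penalties with adaptively chosen centres. Their weights are built from the corrected residuals $(1+bw_t)r_t$ of the preceding round. If that round has loss $q$, these residuals behave like $\varepsilon_t+\sqrt qN_t$, and the weight to use is $1/v(q)$. Equivalently, one takes the conditional variance of the corrected residual given its own past, subtracts $q$, and inverts.

This construction depends on the unknown laws. A validation step removes the dependence.

**Corollary 2.1.** *Fix $m$, $G$ and $k$. There is an estimator, obtained by validation among $k$-round algorithms, such that $P(\mathcal L_n>Q_k+\eta)\to0$ for every $\eta>0$ and every model satisfying (A1)–(A3). The same holds for $Q_\infty$ if the candidates may have any number of rounds.*

## 3. THE AR-GARCH MODEL

In this section the errors in (2.1) follow

$$\varepsilon_t=\sigma_tZ_t,\qquad\sigma_t^2=\omega+(1-\omega)\{\alpha\varepsilon_{t-1}^2+(1-\alpha)\sigma_{t-1}^2\}, \tag{3.1}$$

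where the $Z_t$ are i.i.d. $N(0,1)$, $0<\omega<1$ and $0<\alpha\le1$. This is the Gaussian GARCH(1,1) model with variance one and persistence $1-\omega$, and $\alpha=1$ gives ARCH(1). For comparison, the ARCH(2) example of [10] has variance one and persistence $0.98$. Put

$$A_t=\alpha Z_t^2+1-\alpha,\qquad\mu=E(A_0\log A_0)>0.$$

**Assumption (B):** $\sup_{\lambda>0}\delta\lambda M(\lambda)<1$, and $\delta\lambda M(\lambda)\to\varkappa>0$ as $\lambda\to\infty$.

The first condition holds whenever $\delta<1$, because $\lambda M(\lambda)<1$. The second holds with $\varkappa=\delta$ for nonsingular Gaussian $B$. By [17], it holds with $\varkappa=\delta P(B\ne0)$ if $G=1$ and the non-zero coefficients have a density.

**Theorem 3.1.** *Let (A1)–(A3) and (3.1) hold.*

*(1) (known volatility cannot be matched) $Q_\infty>\Phi(0)$.*

*(2) (one logarithm per round) Let Assumption (B) hold, and let $\omega\to0$ with $\alpha$, $\delta$ and the law of $B$ fixed. Then $Q_1$ does not depend on $\omega$, and for each fixed $k\ge2$,*

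$$\frac{Q_k}{\omega\log_{k-1}(1/\omega)}\longrightarrow\frac{\varkappa}{(1-\varkappa)\mu}.$$

*(3) (number of rounds) In the setting of (2), both $\Phi(0)$ and $Q_\infty$ are of exact order $\omega$. For every sufficiently large constant $C_0$,*

$$\min\{k:Q_k\le C_0\omega\}=\log^*(1/\omega)+O(1).$$

In particular, $Q_k/Q_{k+1}\to\infty$ for every fixed $k$. Here $n\to\infty$ first and $\omega\to0$ afterwards. In this regime a two-round algorithm is worse than the best three-round algorithm by an unbounded factor, whatever admissible penalty and volatility model it uses. On the other hand, a very slowly growing number of rounds recovers the order of the loss under known volatility.

## APPENDIX

We replace $\mathbf X$ by a fixed operator between two Hilbert spaces and analyse the algorithms there. We use the following bound from Theorem II.13 of [7]. For an $N\times p$ matrix of independent standard normal variables with $N\ge p$, each of the events

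$$\{s_{max}>\sqrt N+\sqrt p+x\},\qquad\{s_{min}<\sqrt N-\sqrt p-x\} \tag{A.1}$$

for its extreme singular values has probability at most $e^{-x^2/2}$. We also use the standard fact that $M$ is positive and continuous.

**Lemma A.1.** *The function $\Gamma(\lambda)=1/M(\lambda)-\lambda$ is positive and non-decreasing, so $M$ is strictly decreasing. The function $J$ is non-increasing in both arguments. The function $\Phi$ takes values in $(0,\delta M(0)]$, is non-decreasing and right-continuous, and satisfies*

$$\Phi(q)=\max\{Q\ge0:Q\le\delta M(J(Q,q))\}. \tag{A.2}$$

**Proof:** Call $B+\lambda^{-1/2}\zeta$ an observation of precision $\lambda$. Two observations with independent noises and precisions $\lambda,\lambda'$ are equivalent to one of precision $\lambda+\lambda'$. Average the posterior mean given the first with the second observation, using weights proportional to $1/M(\lambda)$ and $\lambda'$. This gives $1/M(\lambda+\lambda')\ge1/M(\lambda)+\lambda'$, which proves the first claim.

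For $q'>q$, we can realize the noisier sequence by adding independent noise. Then $v(q')$ is a conditional expectation of $v(q)$, and Jensen's inequality gives $J(Q,q')\le J(Q,q)$.

The map $Q\mapsto\delta M(J(Q,q))$ is continuous, positive at zero and bounded by $\delta M(0)$. This gives (A.2), the range of $\Phi$, and its monotonicity. Finally,

$$J(Q,q)=\sup_A\big[2EA-E\{A^2(\sigma_0^2+Q)\}\big],$$

where $A$ runs over bounded continuous functions of finitely many $\varepsilon_t+\sqrt qN_t$, $t<0$. So $J$ is jointly lower semicontinuous, and $\{(Q,q):Q\le\delta M(J(Q,q))\}$ is closed. Hence $\Phi$ is upper semicontinuous. Being non-decreasing, it is right-continuous. $\square$

### The limiting design

Let $g_{i,t}$, $i\ge1$, $t\in\mathbb Z$, be i.i.d. $N(0,1)$ and independent of the errors. Let $\mathbb H$ be the $L^2$ space generated by $\{\varepsilon_t\}$ and $\{g_{i,t}\}$. For $f\in\mathbb H$, let $f_t$ be its time shift, so that $f_0=f$, and put $[f]=(f_1,\dots,f_n)'$.

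Independently, let $z_1,z_2,\dots$ be i.i.d. $N(0,I_G)$ and independent of $B$. Let $\mathbb K$ be the space of square integrable $\mathbb R^G$-valued functions of $(B,z_1,z_2,\dots)$, with inner product $\langle a,\tilde a\rangle=\delta\bar E(a'\tilde a)$. Evaluating $a$ at $p/G$ independent copies of its argument gives $[a]\in\mathbb R^p$. We take $\beta^0=[B]$.

On both $\mathbb R^n$ and $\mathbb R^p$ put $\langle x,\tilde x\rangle_n=x'\tilde x/n$, with norm $\|\cdot\|_n$. By the ergodic theorem, inner products of bracketed vectors converge to the corresponding inner products in $\mathbb H$ or $\mathbb K$.

Choose orthonormal bases $(a_i)$ of $\mathbb K$ and $(f_i)$ of $\mathbb H$ such that $a_i$ depends only on $B,z_1,\dots,z_{i-1}$, and $f_i$ only on the errors and the $g_{j,t}$ with $j\le i$. To obtain them, apply Gram–Schmidt to a dense sequence with these measurability properties. Whenever the result is zero, substitute any admissible unit vector orthogonal to its predecessors. Define bounded operators by

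$$Ua_i=g_{i,0},\qquad Vf_i=z_i,\qquad\mathcal X=U+V^*:\mathbb K\to\mathbb H.$$

The families $\{(Ua)_t:a\in\mathbb K\}$ are centred Gaussian with covariance $\langle a,\tilde a\rangle$, i.i.d. over $t$, and independent of the errors. The family $\{Vf:f\in\mathbb H\}$ is centred Gaussian with covariance $\langle f,\tilde f\rangle I_G$, and independent of $B$. In particular $V^*V=\delta I$.

Let $\mathcal F=\sigma(\varepsilon_t,g_{i,t}:t<0,\ i\ge1)$. For bounded $\mathcal F$-measurable $u$ and $d\in\mathbb K$, conditioning on $\mathcal F$ gives

$$\begin{gathered}U^*(u\varepsilon_0)=0,\qquad U^*(uUd)=(Eu)d,\qquad\|uUd\|^2=Eu^2\,\|d\|^2,\\ \|u(\varepsilon_0-Ud)\|^2=E\{u^2(\sigma_0^2+\|d\|^2)\}.\end{gathered} \tag{A.3}$$

Moreover,

$$a\text{ is a function of }B,Vs^1,\dots,Vs^j\quad\Longrightarrow\quad V^*a\in\operatorname{span}(s^1,\dots,s^j). \tag{A.4}$$

Indeed, if $f$ is orthogonal to this span, then $Vf$ is centred and independent of $a$. In particular $V^*B=0$.

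Fix $\psi_0\in\Psi$. For random vectors that may depend on $\psi$, write $x\approx\tilde x$ if, for each $\eta>0$, there is a neighbourhood of $\psi_0$ over which $\sup_\psi\|x-\tilde x\|_n\le\eta$ with probability tending to one.

The next lemma is a form of the Gaussian conditioning method of [3]; see also [11].

**Lemma A.2.** *For each $n$, the matrix $\mathbf X$ can be constructed, with the joint law required in (A2)–(A3), so that $\mathbf X[a]\approx[\mathcal Xa]$ and $\mathbf X'[f]\approx[\mathcal X^*f]$ for every $a\in\mathbb K$ and $f\in\mathbb H$.*

**Proof:** Let $\hat a_i$ and $\hat f_i$, $i\le\min(n,p)$, be the Gram–Schmidt orthonormalizations of $[a_i]$ and $[f_i]$ for $\langle\cdot,\cdot\rangle_n$. In degenerate cases, choose a unit vector measurably from the preceding ones. For fixed $i$ we have $\hat a_i\approx[a_i]$ and $\hat f_i\approx[f_i]$.

Let $\mathsf R_i$ and $\mathsf P_i$ project onto the orthogonal complements of $\hat a_1,\dots,\hat a_i$ and of $\hat f_1,\dots,\hat f_i$. With an independent matrix $\tilde{\mathbf X}$ of i.i.d. $N(0,1/n)$ entries, put

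$$\mathbf X_N=\frac1n\sum_{i\le N}\big\{\mathsf P_{i-1}[g_{i,0}]\hat a_i'+\hat f_i(\mathsf R_i[z_i])'\big\}+\mathsf P_N\tilde{\mathbf X}\mathsf R_N.$$

Condition on the errors, on $\beta^0$, and on all Gaussian variables with index $i<N$. Then $\mathsf P_{N-1}\tilde{\mathbf X}\mathsf R_{N-1}$ has the law of $n^{-1}\mathsf P_{N-1}[g_{N,0}]\hat a_N'+\mathsf P_{N-1}\tilde{\mathbf X}\mathsf R_N$. Given also $\{g_{N,t}\}$, the last term has the law of $n^{-1}\hat f_N(\mathsf R_N[z_N])'+\mathsf P_N\tilde{\mathbf X}\mathsf R_N$. By induction, the conditional law of $\mathbf X_N$ given the errors and $\beta^0$ is that of $\mathbf X_0=\tilde{\mathbf X}$.

Take $\mathbf X=\mathbf X_{\min(n,p)}$. Then

$$\mathbf X\hat a_i=\mathsf P_{i-1}[g_{i,0}]+\sum_{j<i}\langle[z_j],\hat a_i\rangle_n\hat f_j,\qquad\mathbf X'\hat f_i=\mathsf R_i[z_i]+\sum_{j\le i}\langle[g_{j,0}],\hat f_i\rangle_n\hat a_j.$$

By independence, $\langle z_j,a_i\rangle=0$ for $j\ge i$ and $\langle g_{j,0},f_i\rangle=0$ for $j>i$. So the two projections have a negligible effect, and the right sides are $\approx[Ua_i+V^*a_i]$ and $\approx[Vf_i+U^*f_i]$.

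By (A.1), the operator norm of $\mathbf X$ is at most $2+\sqrt\delta$ with probability tending to one. This proves the claim for basis vectors, and extends it to all vectors by linearity and density. $\square$

Put $y=\varepsilon_0+UB$, so that $[\varepsilon_0]+\mathbf X\beta^0\approx[y]$. Let $\bar Y_t$ be the causal solution of $\bar Y_t=\sum_i\phi_i^0\bar Y_{t-i}+y_t$. The moving average coefficients decay geometrically, so presample values are negligible and the $i$-th column of $\mathbf L$ is $\approx[\bar Y_{-i}]$.

**Lemma A.3.** *Let $f$ be a square integrable function, on either of the two probability spaces, with values in a separable Hilbert space. Let $F$ be continuous with $|F(x,\psi)|\le C(1+|x|)$. If $x\approx[f]$, then $(F(x_t,\psi))_t\approx[F(f,\psi_0)]$. Also, $f\mapsto F(f,\psi_0)$ is continuous in $L^2$.*

**Proof:** Put

$$e_K(f)=\sup_{x,\psi}\{|F(x,\psi)-F(f,\psi_0)|-K|x-f|-K|\psi-\psi_0|\}.$$

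For $K\ge C$ we have $0\le e_K(f)\le2C(1+|f|)$. As $K\to\infty$, $e_K(f)\to0$ pointwise and hence in $L^2$. Both claims follow from the ergodic theorem and the inequality

$$|F(x,\psi)-F(f,\psi_0)|\le e_K(f)+K|x-f|+K|\psi-\psi_0|.\qquad\square$$

**Lemma A.4.** *Let $w\in\mathbb H$ satisfy $0<w\le C$, and let $\hat w\approx[w]$ with $0\le\hat w_t\le C$. There are $c>0$ and a neighbourhood of $\psi_0$ on which, with probability tending to one,*

$$\sum_t\hat w_t(L_t'\phi+X_t'\beta)^2+\gamma_0|\beta|^2\ge c(n|\phi|^2+|\beta|^2)\quad\text{for all }\phi,\beta.$$

*Consequently, $E\{w(\mathcal Xa)^2\}+\gamma_0\|a\|^2\ge c\|a\|^2$ for all $a\in\mathbb K$.*

**Proof:** Denote the quadratic form by $\mathcal Q$. With probability tending to one, it is at most $C(n|\phi|^2+|\beta|^2)$. Write $\beta=x\beta^0+\beta^\perp$ with $\beta^\perp\perp\beta^0$.

First we show that $\mathcal Q\ge c|\beta^\perp|^2$. This is clear if $\gamma_0>0$, so let $\delta<1$. Given $\eta>0$, there is $c_1>0$ such that $\hat w_t\ge c_1$ for at least $(1-\eta)n$ indices, on a neighbourhood of $\psi_0$ and with probability tending to one.

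Given $\beta^0$, the restriction of $\mathbf X$ to $(\beta^0)^\perp$ is independent of $(\mathbf L,\mathbf X\beta^0)$. Fix a set $I$ of at least $(1-\eta)n$ rows, and project out these $m+1$ columns in $\mathbb R^I$. What remains is a Gaussian matrix with at least $|I|-m-1$ rows and $p-1$ columns. For small $\eta$ and large $n$, (A.1) shows that its least singular value exceeds $(1-\sqrt\delta)/3$, except with probability $\exp\{-n(1-\sqrt\delta)^2/18\}$. If $\eta$ is small enough, a union bound over $I$ proves the claim.

Next, $\mathcal Q\ge c(n|\phi|^2+|\beta|^2)$ when $\beta^\perp=0$. Indeed, the normalized weighted Gram matrix of $(\mathbf L,\mathbf X\beta^0)$ approaches that of $(\bar Y_{-1},\dots,\bar Y_{-m},UB)$. The latter is positive definite, because $w>0$ and, in time order, each variable contains a new Gaussian innovation.

These two lower bounds, the upper bound, and the triangle inequality for $\sqrt{\mathcal Q}$ prove the first assertion. For the second, take $\phi=0$ and $\beta=[a]$, divide by $n$, and use Lemma A.2. $\square$

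### The limiting algorithm

We define limiting fits $a\in\mathbb K$ successively, at $\psi=\psi_0$. Let $w$ be $W$ evaluated at the strict past of the limiting residuals of earlier rounds. Let $\rho$ be evaluated at the earlier limiting fits. For $0<\kappa<(\|\mathcal X\|^2\sup W)^{-1}$, consider

$$a\mapsto\operatorname{prox}_{\kappa\rho}\big(a+\kappa\mathcal X^*\{w(y-\mathcal Xa)\}\big). \tag{A.5}$$

Both the affine map and the proximal map are non-expansive. The proximal map is a strict contraction if $\gamma_0>0$. Otherwise the affine map is one, by Lemma A.4.

The limiting fit is the unique fixed point of (A.5). With residual $r=y-\mathcal Xa$ and score $s=wr$, it is characterized by

$$\mathcal X^*s\in\partial\rho(a)\quad\text{a.s.} \tag{A.6}$$

Any limiting fit can be approximated arbitrarily well by replacing it, and every earlier fit, with finitely many steps (A.5) started at the preceding output. To see this, replace the last fit first. By Lemma A.3 its output is then a continuous function of the earlier fits, so we can proceed backwards.

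Such an approximation is a finite sequence $a^0=0,a^1,a^2,\dots$ in which round $j$ ends at an index $i_j$, with $i_0=0$. Put $r^i=y-\mathcal Xa^i$ and $s^i=w^ir^i$, where $w^i$ is the weight used in the step from $a^i$ to $a^{i+1}$. Let $D_i=\operatorname{span}(a^0,\dots,a^i)$. Let $\mathcal A_1$ be the trivial $\sigma$-field, and put

$$\mathcal A_j=\sigma\{y_t,(Ua)_t:t<0,\ a\in D_{i_{j-1}}\}\subset\mathcal F,\qquad j\ge2.$$

**Lemma A.5.** *The residuals $r^i$, $i\le i_j$, and the scores $s^i$, $i<i_j$, have the form*

$$Ay+\sum_{l\le i}C_lUa^l \tag{A.7}$$

*with bounded $\mathcal A_j$-measurable coefficients. If $A^l$ is the coefficient of $y$ in $s^l$, then $a^i$ is a Borel function of*

$$x^l=(EA^l)B+Vs^l,\qquad l<i.$$

*In particular, the residual of every limiting fit satisfies $E(r\mid\mathcal F)=0$.*

**Proof:** Use induction on $i$, starting from $a^0=0$. If $a^i$ has the stated form, (A.4) gives $V^*a^i\in\operatorname{span}(s^0,\dots,s^{i-1})$. Hence $r^i=y-Ua^i-V^*a^i$ has the form (A.7).

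Let $i_{j-1}\le i<i_j$. The weight $w^i$ is constant if $j=1$. Otherwise it is a bounded function of the $r_t^l$ with $t<0$ and $l\le i_{j-1}$. These are $\mathcal A_j$-measurable, by (A.7) and because $\mathcal A_j$ contains its backward shifts. So $s^i$ has the form (A.7).

By (A.3), $\mathcal X^*s^i=x^i+\sum_{l\le i}(EC_l)a^l$. Then (A.5) shows that $a^{i+1}$ is a function of $x^0,\dots,x^i$.

Finally, (A.7) has conditional mean zero given $\mathcal F$, and this property passes to $L^2$ limits. $\square$

### Proof of Theorem 2.1

**(I) The limiting loss**

We show by induction over the fits that $\hat\beta\approx[a]$, that $\sqrt n(\hat\phi-\phi^0)\approx0$, and that the residual vector is $\approx[r]$.

Suppose this holds for the earlier fits. Their residual histories are then $\approx$ the limiting histories. Indeed, setting presample residuals to zero contributes an expected squared norm of order $n^{-1}\sum_{t\le n}\sum_{i\ge t}i^{-2}\to0$. By Lemma A.3, the weights satisfy $\hat w\approx[w]$.

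Let $\tilde s$ be the vector of weighted residuals at $(\phi^0,[a])$. Put $\beta^+=\operatorname{prox}_{\kappa\rho}([a]+\kappa\mathbf X'\tilde s)$, using the actual penalties group by group. Let $s^+$ be the vector of weighted residuals at $(\phi^0,\beta^+)$. Lemmas A.2 and A.3 and the fixed point property give

$$\tilde s\approx[s],\qquad\beta^+\approx[a],\qquad s^+\approx[s].$$

In the variables $(\sqrt n\phi,\beta)$, the objective (2.2) has at $(\sqrt n\phi^0,\beta^+)$ the subgradient

$$\Big(-n^{-1/2}\mathbf L's^+,\ \ \kappa^{-1}([a]-\beta^+)+\mathbf X'(\tilde s-s^+)\Big).$$

The second block is $\approx0$. So is the first, since $E(\bar Y_{-i}s)=0$ by Lemma A.5.

By Lemma A.4, the objective is strongly convex with a fixed modulus $c$. Its unique minimizer lies within $c^{-1}$ times the norm of this subgradient from $(\sqrt n\phi^0,\beta^+)$. This completes the induction.

Put $R(\psi_0)=\|a-B\|^2$. For every $\eta>0$ we have found a neighbourhood of $\psi_0$ on which $|\mathcal L_n-R(\psi_0)|+|\hat\phi-\phi^0|\le\eta$ with probability tending to one. Since $\psi_0$ is arbitrary, $R$ is continuous, and a finite cover of $\Psi$ proves (1).

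**(II) The explicit form**

We first solve (2.3). Almost everywhere, the Jacobian of $\Pi$ is symmetric with eigenvalues in $[0,\theta/(\theta+\gamma_0)]$. The function

$$b\mapsto b(\theta(b)+\gamma_0)=E\frac{bw}{1+bw}+b\gamma_0$$

increases continuously and strictly from zero to a limit greater than $\delta$. Let $\bar b$ be the point where it equals $\delta$.

Given $(b,\tau)\in[0,\bar b]\times[\sigma_{min},K]$, compute $u,\theta,\Pi$, and compute $R$ from the second equation in (2.3). Define $(b^+,\tau^+)$ by

$$b^+(\theta(b^+)+\gamma_0)=\frac{\theta+\gamma_0}{\theta}\,\delta\bar E\operatorname{div}\Pi(B+\tau\zeta),\qquad\tau^+=\min\Big\{K,\ \theta^{-1}\sqrt{E\{u^2(\sigma_0^2+R)\}}\Big\}.$$

This maps the rectangle into itself. It is continuous, because $E\operatorname{div}\Pi=\tau^{-1}E(\zeta'\Pi)$ by Stein's identity. Brouwer's theorem gives a fixed point, at which the first equation in (2.3) holds.

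The inequality $|\Pi(x)-\Pi(B)|^2\le(x-B)'(\Pi(x)-\Pi(B))$ and Stein's identity give $\sqrt R\le\tau\sqrt{b\theta}+C$, with $C$ independent of $K$. Also,

$$\chi:=\frac{bEu^2}{\theta}\le\frac{\bar b\sup W}{1+\bar b\sup W}<1.$$

Hence the second entry in the minimum is at most $C+\tau\sqrt\chi$. For large $K$ this is less than $K$, and the fixed point solves (2.3).

Now take any solution of (2.3). Its $\chi$ is less than one, since $bu<1$. On the sphere $\{s\in\mathbb H:\|s\|=\theta\tau\}$ define

$$d(s)=\Pi(B+Vs/\theta)-B,\qquad T(s)=u(\varepsilon_0-Ud(s)).$$

By (A.3), $T$ maps the sphere into itself.

Let $\zeta_1,\zeta_2$ be standard Gaussian vectors with cross-covariance $cI_G$. For Lipschitz $F$, the Hermite expansion and the inequality $1-c^j\le j(1-c)$ give

$$E|F(\zeta_1)-F(\zeta_2)|^2\le2(1-c)E|\nabla F(\zeta_1)|^2.$$

Since $|\nabla\Pi|^2\le\operatorname{div}\Pi$, it follows that $\|T(s)-T(\tilde s)\|^2\le\chi\|s-\tilde s\|^2$. Let $s$ be the fixed point of $T$, and put $d=d(s)$.

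By (A.4) and Stein's identity, $V^*d=bs$. By (A.3), $U^*s=-\theta d$. With $a=B+d$ and $x=B+Vs/\theta$, we obtain

$$y-\mathcal Xa=\frac{\varepsilon_0-Ud}{1+bw}=\frac sw,\qquad\mathcal X^*s=Vs-\theta d=\theta(x-\Pi(x))\in\partial\rho(a).$$

By (A.6), $a$ is the limiting fit. It determines $b$ through $V^*d=bs$, and then $\tau=\|s\|/\theta$. This proves uniqueness.

The normal limit follows from $a+\mathcal X^*s/\theta-B=Vs/\theta$ and part (I). The residual formula holds with $\xi_t=(Ud)_t$.

For two fits, $R_{12}=\langle d_1,d_2\rangle$ and $c=\langle s_1,s_2\rangle/(\|s_1\|\|s_2\|)$ satisfy the two stated equations. Eliminating $R_{12}$ gives a fixed point equation for $c$. By the Hermite expansion and the Cauchy–Schwarz inequality, its Lipschitz constant is at most $\sqrt{\chi_1\chi_2}<1$. So the solution is unique. $\square$

### Proof of Theorem 2.2

**(I) The lower bound**

It suffices to treat the finite sequences of Lemma A.5. Let $\Delta_i$ be the squared distance in $\mathbb K$ from $B$ to $D_i$. We prove by induction that $\Delta_i\ge Q_j$ for $i\le i_j$. This gives (1), because $\|a^i-B\|^2\ge\Delta_i$.

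We have $\Delta_0\ge\delta M(0)\ge Q_1$, and $Q_{j-1}\ge Q_j$. So it is enough to consider $i_{j-1}<i\le i_j$, assuming $\Delta_{i-1}\ge Q_j$ and, if $j\ge2$, $\Delta_{i_{j-1}}\ge Q_{j-1}$.

First we identify $v_j=E(\sigma_0^2\mid\mathcal A_j)$. For $j\ge2$, let $\tilde B$ be the component of $B$ orthogonal to $D_{i_{j-1}}$. Then $\mathcal A_j$ is generated by the variables $\varepsilon_t+(U\tilde B)_t$, $t<0$, together with the variables $(Ua)_t$, $a\in D_{i_{j-1}}$, $t<0$. The second family is independent of the pair of processes $\{\varepsilon_t\}$, $\{(U\tilde B)_t\}$. Hence $v_j$ has the law of $v(\Delta_{i_{j-1}})$. For $j=1$ it equals $v(\infty)$. In both cases Lemma A.1 gives

$$E\frac1{\Delta_{i-1}+v_j}\le J(Q_j,Q_{j-1}).$$

Now let $s=\sum_{l<i}c_ls^l$ and $A=\sum_{l<i}c_lA^l$ for real numbers $c_l$. Let $B^\perp$ be the component of $B$ orthogonal to $D_{i-1}$. By (A.7),

$$s=A\varepsilon_0+A\,UB^\perp+\sum_{l<i}\tilde C_lUa^l$$

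with $\mathcal A_j$-measurable coefficients. The three terms are conditionally orthogonal given $\mathcal F$. Therefore

$$\|s\|^2\ge E\{A^2(\sigma_0^2+\Delta_{i-1})\}=E\{A^2(v_j+\Delta_{i-1})\}.$$

The Cauchy–Schwarz inequality yields

$$(EA)^2\le\|s\|^2J(Q_j,Q_{j-1}).$$

Observe that $\sum_lc_lx^l=(EA)B+Vs$. The Gaussian observations $x^0,\dots,x^{i-1}$ are equivalent, by sufficiency, to a single observation of $B$ with precision $\sup_c(EA)^2/\|s\|^2$, where $0/0=0$. This precision is at most $J(Q_j,Q_{j-1})$. Every element of $D_i$ is a function of these observations, so

$$\Delta_i\ge\delta M(J(Q_j,Q_{j-1}))=Q_j.$$

**(II) The sharpness**

We combine filtered weights with the alternation of linear estimation and divergence-free denoising introduced in [12] and [14].

*Ridge fits.* Call a limiting fit a ridge fit if its penalty is $\gamma|\cdot-h|^2/2$, where $\gamma>0$, the centre $h$ is a continuous function of earlier estimates with linear growth, and $V^*h=0$. The constant $h=EB$ is allowed.

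Let $b>0$ be the unique solution of $b(\theta+\gamma)=\delta$, where $u=w/(1+bw)$ and $\theta=Eu$. Consider the system

$$d=\frac{Vs+\gamma(h-B)}{\theta+\gamma},\qquad s=u(\varepsilon_0-Ud).$$

It has a unique solution, since the induced affine map of $s$ has squared Lipschitz constant $bEu^2/(\theta+\gamma)<1$.

We have $V^*d=bs$ and $U^*s=-\theta d$. Thus $a=B+d$ has score $s$, and $\mathcal X^*s=\gamma(a-h)$. By (A.6), $a$ is the limiting fit. With $\nu=\bar E|h-B|^2$,

$$R=\frac{\delta(\|s\|^2+\gamma^2\nu)}{(\theta+\gamma)^2},\qquad\|s\|^2=E\{u^2(\sigma_0^2+R)\}. \tag{A.8}$$

These linear equations determine $R$ and $\|s\|^2$. For fixed $\gamma$, the solution is continuous in $\nu$ and under bounded convergence in probability of $w$ to a positive limit.

The fit makes two quantities available to later fits:

$$e=(1+bw)r=\varepsilon_0-Ud,\qquad x=a+\gamma(a-h)/\theta=B+Vs/\theta.$$

The first is the error observed with independent Gaussian noise of variance $R$. The second is an observation of $B$ with precision $\lambda=\theta^2/\|s\|^2\in(0,\sigma_{min}^{-2}]$.

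*Choice of the centre.* Given such an $x$ and a bounded continuous $F$, put

$$c=\lambda\bar E\{F(x)'(x-B)\},\qquad h=\frac{F(x)-cx}{1-c},$$

provided $c\ne1$. Then $\langle h,Vs\rangle=0$, so $V^*h=0$ by (A.4).

Let $F(x)\to E(B\mid x)$ in $L^2$. Both $\bar E|F(x)-B|^2$ and $\bar E\{(F(x)-B)'(x-B)\}$ tend to $M(\lambda)$. Hence $c\to\lambda M(\lambda)<1$ and

$$\nu\to\frac{M(\lambda)}{1-\lambda M(\lambda)}=\frac1{\Gamma(\lambda)}.$$

*Choice of the weights.* Suppose the preceding round ended with a ridge fit of loss $q$. Positive bounded continuous functions of finitely many of its $e_t$, $t<0$, satisfy (A4). They approximate $1/v(q)$ boundedly in probability. In round 1 we take $q=\infty$ and the constant weight $1/v(\infty)$.

For $w=1/v(q)$ and $\nu=1/\gamma$, substitution in (A.8) gives

$$R=b,\qquad\lambda=\theta=\|s\|^2=J(b,q),\qquad\text{where }b\{J(b,q)+\gamma\}=\delta. \tag{A.9}$$

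*One round.* Keep the earlier rounds fixed. Let $\lambda^*$ be the supremum of the precisions produced by finite sequences of ridge fits in the current round.

Take a sequence whose final precision is close to $\lambda^*$. Append a ridge fit with $\gamma=\Gamma(\lambda^*)$, choosing its centre and weights as above. Its loss and precision can be made arbitrarily close to the values $b$ and $J(b,q)$ in (A.9). By the definition of $\lambda^*$, we must have $J(b,q)\le\lambda^*$. Since $\Gamma$ is non-decreasing,

$$\frac\delta b=J(b,q)+\Gamma(\lambda^*)\ge J(b,q)+\Gamma(J(b,q))=\frac1{M(J(b,q))}.$$

By (A.2), $b\le\Phi(q)$. So for any $\eta>0$ the round can end with a ridge fit of loss below $\Phi(q)+\eta$. Induction on $k$, using the monotonicity and right continuity of $\Phi$, proves (2).

**(III) The case of known volatility**

Theorem 2.1(1) holds with $\sigma_t$ as an extra argument of $W$, by the same proof. In Lemma A.5 and part (I), replace each $\mathcal A_j$ by $\mathcal F$. Then $v_j=\sigma_0^2=v(0)$, and the induction gives $\Delta_i\ge\Phi(0)$. Part (II), with $w=\sigma_0^{-2}$ and $q=0$, approaches this value in one round. $\square$

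### Proof of Corollary 2.1

In the construction above, the denoisers and weight functions can be taken to be polynomials with rational coefficients, truncated at rational levels. The remaining finitely many constants can be taken rational, by the continuity of $R$ in Theorem 2.1. So there is a countable list of $k$-round algorithms, not depending on the model, over which $\inf R=Q_k$. For $Q_\infty$, merge these lists.

Run the first $\lfloor n^{1/4}\rfloor$ algorithms, giving weight zero to the last $n_1=\lfloor n^{1/2}\rfloor$ observations. This preserves $\hat w\approx[w]$, so each algorithm keeps its limiting loss. The estimates do not depend on the last $n_1$ observations. Select the estimate that minimizes $n_1^{-1}\sum_{t>n-n_1}(Y_t-X_t'\hat\beta)^2$.

For each candidate and $t>n-n_1$, write $X_t'(\hat\beta-\beta^0)=\sqrt{\mathcal L_n}\,\zeta_t$. Here $\zeta_t$ is standard normal and independent of the errors, of $\beta^0$, and of the earlier covariates. Up to a term common to all candidates, the criterion equals

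$$\mathcal L_n\cdot\frac1{n_1}\sum_t\zeta_t^2-2\sqrt{\mathcal L_n}\cdot\frac1{n_1}\sum_t(L_t'\phi^0+\varepsilon_t)\zeta_t.$$

By martingale orthogonality, the two averages differ from 1 and 0 by mean square errors at most $C/n_1$. Chebyshev's inequality and a union bound make both differences $o_P(1)$, uniformly over the candidates. Hence the selected loss exceeds that of any fixed candidate by at most $o_P(1)$. $\square$

### Proof of Theorem 3.1

Write $e_t=\varepsilon_t+\sqrt qN_t$.

**(I) The comparison with known volatility**

Let $q>0$. Given $e_{-1}$ and $(\varepsilon_t,N_t)_{t\le-2}$, the variable $\varepsilon_{-1}$ has a non-degenerate normal law and $\sigma_{-1}$ is known. So $\sigma_0^2$ is not a function of $(e_t)_{t<0}$. The strict Jensen inequality gives $J(Q,q)<J(Q,0)$.

Take $q=Q=\Phi(0)$. Then $\delta M(J(Q,Q))>Q$, so $\Phi(\Phi(0))>\Phi(0)$ by (A.2) and continuity in the first argument. Since $Q_{k+1}\ge\Phi(\Phi(0))$ for all $k\ge1$, this proves (1).

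**(II) The asymptotics of the filter**

Consider any sequence of pairs $(\omega,q)$ with $q$ bounded and $x=q/\omega\to\infty$. Put $\ell=\omega\mu^{-1}\log x$, and note that $\ell\to0$. We prove that

$$v(q)/\ell\to1\quad\text{in probability.} \tag{A.10}$$

We use the change of measure familiar from the tail theory of random recursions, cf. [8]. Since $EA_0=1$, the formula $dP_i=A_{-1}\cdots A_{-i}\,dP$ defines a probability, with expectation $E_i$. Iterating (3.1) gives $\sigma_0^2=\omega\sum_{i\ge0}(1-\omega)^iA_{-1}\cdots A_{-i}$. Hence

$$v(q)=\omega\sum_{i\ge0}(1-\omega)^i\Lambda_i, \tag{A.11}$$

where $\Lambda_i$ is the likelihood ratio of $P_i$ to $P$ based on $(e_t)_{t<0}$. We show that the terms with $i$ below $\mu^{-1}\log x$ are close to one, and that the rest are negligible.

Let $S_t=\sum_{i\ge0}A_{t-1}\cdots A_{t-i}$. Then $S_{t+1}=1+A_tS_t$ and $\alpha\varepsilon_t^2\le\omega S_{t+1}$. For $0<a<1/2$ we have $EA_0^a<1$, so $ES_0^a<\infty$. Put $m_+=EA_0^{1+a}>1$ and $m_-=EA_0^{1-a}<1$. As $a\to0$,

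$$a^{-1}\log m_\pm\to\pm\mu.$$

*Lower bound.* Fix $\eta\in(0,1)$ and put $I=\lfloor(1-\eta)\mu^{-1}\log x\rfloor$. Choose $a$ with $\log m_+\le a\mu(1+\eta)$.

For $i\le I$, modify the sequence $(e_t)_{t<0}$ by deleting the summands $\varepsilon_t$ with $-i\le t<0$. The modified sequence has the same law under $P$ and $P_i$. Given the errors, the modification is a Gaussian shift. Its total variation distance is at most

$$\min\Big\{1,\Big(\sum_{t=-i}^{-1}\varepsilon_t^2/q\Big)^{1/2}\Big\}\le(\alpha x)^{-a}\sum_{t=-i+1}^0S_t^a.$$

Under $P_i$, the variable $S_{-i}$ has its stationary law, and $E_iS_{t+1}^a\le1+m_+E_iS_t^a$ for $-i\le t<0$. So $E_iS_t^a\le C(I+1)m_+^I$ for $-i\le t\le0$, and the same bound holds under $P$. By the triangle inequality for total variation,

$$\max_{i\le I}E|\Lambda_i-1|\le C(I+1)^2m_+^Ix^{-a}\le C(I+1)^2x^{-a\eta^2}\to0.$$

Since $\omega I\to0$, (A.11) gives $v(q)/\ell\ge1-\eta-o_P(1)$. As $\eta$ is arbitrary,

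$$E(1-v(q)/\ell)^+\to0. \tag{A.12}$$

*Upper bound.* Fix $K$ and let $F=\{|e_{-1}|\le K\sqrt q\}$. Since $\varepsilon_{-1}^2/q\le S_0/(\alpha x)$, we have $P(F)\to P(|N_0|\le K)$. Given the errors, $F$ has probability at most $C(q/\varepsilon_{-1}^2)^a$, with $C$ depending on $K$ and $a$. For $i\ge1$,

$$\varepsilon_{-1}^2\ge\omega(1-\omega)^{i-1}A_{-2}\cdots A_{-i}Z_{-1}^2.$$

Because $E(A_0|Z_0|^{-2a})<\infty$, it follows that $(1-\omega)^iP_i(F)\le Cx^am_-^i$. By (A.11),

$$\omega^{-1}E\{v(q)1_F\}\le\sum_{i\ge0}\min(1,Cx^am_-^i)\le\frac{a\log x}{|\log m_-|}+O(1).$$

Letting $a\to0$ gives $\limsup E\{1_Fv(q)/\ell\}\le1$. Together with (A.12), this yields

$$\limsup E\{1_F(v(q)/\ell-1)^+\}\le P(|N_0|>K).$$

Markov's inequality and $K\to\infty$ now prove (A.10).

**(III) The solution of the recursion**

Along the same sequence, let $Q=\Phi(q)$ and $J=J(Q,q)$. By (2.4),

$$E\frac Q{Q+v(q)}=QJ=\delta JM(J).$$

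By Assumption (B), the right side stays bounded away from one. So (A.10) forces $Q=O(\ell)$. Then $J\to\infty$, the right side tends to $\varkappa$, and $Q/(Q+\ell)\to\varkappa$. With $c=\varkappa/\{(1-\varkappa)\mu\}$, we have shown that

$$\frac{\Phi(q)}{\omega\log(q/\omega)}\to c\quad\text{whenever }q\text{ is bounded and }q/\omega\to\infty. \tag{A.13}$$

Since $v(\infty)=1$, $Q_1$ is a positive constant that does not depend on $\omega$. Statement (2) follows from (A.13) by induction on $k$.

Put $x_k=Q_k/\omega$. As (A.13) holds along every sequence, there is a constant $\bar x$ such that, for all $\omega$ and $k\ge1$,

$$x_k\ge\bar x\quad\Longrightarrow\quad\tfrac c2\log x_k\le x_{k+1}\le2c\log x_k\le\tfrac12x_k. \tag{A.14}$$

Hence $Q_\infty\le\bar x\omega$. Also $J\le1/\omega$, so $\Phi(0)\ge\delta M(1/\omega)=(\varkappa+o(1))\omega$. This proves the first claim in (3).

Finally, let $C_0\ge\bar x$, $y_k=\log_{k-1}(1/\omega)$ and $D=\max(4c,4/c,Q_1,1/Q_1)$. Choose $\bar y>DC_0$ so that, for all $y\ge\bar y$,

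$$2c\log(Dy)\le D\log y,\qquad\tfrac c2\log(y/D)\ge D^{-1}\log y.$$

Let $k_0$ be the first index with $y_{k_0}<\bar y$. Then $k_0=\log^*(1/\omega)+O(1)$. By (A.14) and induction, $y_k/D\le x_k\le Dy_k$ for $k\le k_0$. Thus $x_k>C_0$ for $k<k_0$, and $x_{k_0}\le D\bar y$. By the last inequality in (A.14), a bounded number of further rounds brings $x_k$ to $C_0$ or below. This proves (3). $\square$
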